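# Universality of Thompson Sampling for Stochastic Rising Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *stochastic rising rested bandit* (SRRB), an arm improves each time it is played. Existing frequentist guarantees for *Thompson sampling* (TS) in this setting combine a stationary posterior with forced exploration or a sliding window. We show that unmodified TS, with a prior on the reward curves, inherits the guarantee of *every* two-armed algorithm. Suppose that some algorithm pulls the worse of two curves $f,g$ at most $B(f,g)$ times in expectation. Then, for any number of arms, TS makes at most $2\sum_{i\ne i^*}B(\mu_{i^*},\mu_i)$ suboptimal pulls. This holds on average under every prior, however correlated. For a suitable prior it holds, up to an arbitrarily small additive term, on all instances of any given class simultaneously. The constant $2$ is optimal. We also characterize the attainable bounds through fixed-sample tests, and we prove that one random bonus per arm makes TS no-regret on every set of curves on which any algorithm is. Finally, for concave SRRBs with complexity index at most $\sigma$, TS attains the minimax regret $\widetilde\Theta(\min\{T,K(\sigma+T^{2/3})\})$.

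## 1 Introduction

In a *rested* multi-armed bandit, the reward of an arm depends on how often it has been pulled. When expected rewards can only increase, one obtains the SRRB model (Heidari et al., 2016; Metelli et al., 2022). Its main application is online model selection, where each arm is a learner and each pull trains it further.

Fiandri, Metelli and Trovò (2025), henceforth FMT, began the study of TS in SRRBs. They asked (i) how TS must be changed, (ii) what determines its performance, and (iii) when it is no-regret. They introduced an index $\sigma_{\boldsymbol\mu}(T)$, the number of pulls after which the running average of the best arm exceeds the final average of every other arm. When this index has a known bound $\sigma$, they force $\sigma$ pulls of each arm and then run stationary TS. Each suboptimal arm is then pulled $O(\sigma+\log T/\overline\Delta_i^2)$ times, for a suitable gap $\overline\Delta_i$.

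This gives a sufficient condition for particular algorithms. It leaves open what TS can do when its prior describes rising curves. For such priors, Sellke and Valiant (2026) show that TS makes at most twice as many suboptimal pulls as any algorithm, on average, provided that the arms are *independent*. However, a constraint such as $\sigma_{\boldsymbol\mu}(T)\le\sigma$ couples the arms, and their conclusion fails for coupled arms. FMT also ask for guarantees on each instance.

Our starting point is that the index and the explicit bound of FMT only ever compare *two* arms. We show that TS matches all guarantees of this form.

**Original Contributions.**

- In Section 5, we give an exact identity for the number of suboptimal pulls of TS. We use it to charge those pulls to replays of an arbitrary two-armed algorithm.
- In Section 6.1, we prove that TS is within a factor $2$ of every pairwise bound and of every index policy (Theorem 1). The factor does not depend on the number of arms, and no independence, concavity or convexity is assumed.
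- In Section 6.2, we characterize the attainable pairwise bounds up to logarithmic factors (Theorem 2). We also give a necessary and sufficient condition for sublinear regret on an arbitrary set of curves, under which a slightly perturbed TS is no-regret (Theorem 3).
- In Section 6.3, we extend the explicit bound of FMT to a larger class. We also determine the minimax regret of their class, with and without concavity, up to a factor $(\log T)^{1/3}$ (Theorem 4).
- In Section 6.4, we show that the constant, the benchmark and the loss in Theorem 1 cannot be improved in general.

All proofs are in Appendix A.

## 2 Related Literature

**TS Algorithms.** TS goes back to Thompson (1933); see Agrawal and Goyal (2017) for its frequentist analysis in stationary bandits. Guha and Munagala (2014) proved the factor $2$ for two independent arms and observed that it is sharp. Sellke and Valiant (2026) extended it to any number of independent rested arms. Their factor, like ours, comes from exchanging the true instance with a posterior sample, but their proof then uses independence to swap unobserved arms. Their benchmark is larger than ours, whereas our priors are unrestricted. Russo and Van Roy (2014) transfer confidence-bound analyses to TS, and our Lemma 1 is an antisymmetric version of their identity. Sampling a near-optimal target is due to Russo and Van Roy (2022). The stability of a randomly perturbed maximizer is the idea of Kalai and Vempala (2005).

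**Rising Bandits.** Metelli et al. (2022) and Song et al. (2026) give optimistic algorithms for concave curves. Their bounds are of order $T$ as soon as one curve has slope of order $1/T$ throughout. Fiandri et al. (2024) show that concavity alone does not permit sublinear regret, and they prove a two-armed $T^{2/3}$ lower bound. Amichay and Mansour (2025) determine the rate for affine curves.

**Reductions.** Feeding stored rewards to a simulated algorithm appears in Joulani et al. (2013), and comparisons between two arms drive the algorithms of Baudry et al. (2020). Minimax duality turns Bayesian bounds into frequentist bounds for *some* algorithm (Lattimore and Szepesvári, 2019). To keep that algorithm equal to TS, we use the excess-demand argument of equilibrium theory (Debreu, 1956).

## 3 Problem Formulation

Fix integers $2\le K\le T$ and write $[n]=\{1,\dots,n\}$. A *curve* is a non-decreasing function $f:[T]\to[0,1]$, with running average $\overline f(n)=\frac1n\sum_{l\le n}f(l)$. An *instance* is a tuple of curves $\boldsymbol\mu=(\mu_i)_{i\in[K]}$. The *value* of arm $i$ is $v_i=\overline\mu_i(T)$, and $i^*$ is the arm of largest value. Ties are always broken by smallest label. All sets and maps are Borel.

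Rewards are drawn in advance as a table $(X_{i,n})$, and the $n$-th pull of arm $i$ reveals $X_{i,n}$. We write $I_t$ for the arm pulled in round $t$ and $N_{i,t}$ for the number of pulls of $i$ in the first $t$ rounds.

**Assumption 1 (Rewards).** Given $\boldsymbol\mu$, the entries $X_{i,n}$ are independent with means $\mu_i(n)$. Either all are Bernoulli, or all are Gaussian with variance $1$.

**Regret and Mistakes.** For an algorithm $\mathfrak A$, define
$$R_{\boldsymbol\mu}(\mathfrak A)=Tv_{i^*}-\mathbb E\sum_{t=1}^T\mu_{I_t}(N_{I_t,t}),\qquad M_{\boldsymbol\mu}(\mathfrak A)=\sum_{i\ne i^*}\mathbb E[N_{i,T}].$$
We call $M_{\boldsymbol\mu}$ the number of *mistakes*. The upper bounds of FMT are stated for its summands. Arm $i$ earns at most $N_{i,T}v_i$, and each missed pull of $i^*$ is worth at most $\mu_{i^*}(T)$. Therefore
$$\sum_i(v_{i^*}-v_i)\,\mathbb E[N_{i,T}]\ \le\ R_{\boldsymbol\mu}\ \le\ \mathbb E\sum_{t:I_t\ne i^*}\big(\mu_{i^*}(T)-\mu_{I_t}(N_{I_t,t})\big)\ \le\ M_{\boldsymbol\mu}.\tag{1}$$
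These inequalities also hold before taking expectations.

**Pair Classes.** Let $\mathcal P$ be any set of pairs of curves $(f,g)$ with $\overline f(T)>\overline g(T)$. Define
$$\mathcal M_K(\mathcal P)=\{\boldsymbol\mu:(\mu_{i^*},\mu_i)\in\mathcal P\text{ for all }i\ne i^*\}.$$
For $\sigma\in[T]$, the class $\{\sigma_{\boldsymbol\mu}(T)\le\sigma\}$ of FMT is $\mathcal M_K(\mathcal P_\sigma)$, where
$$\mathcal P_\sigma=\{(f,g):\overline f(\sigma)>\overline g(T)\}.$$

## 4 Algorithms

**Algorithm 1: $\mathrm{TS}(\pi,\theta)$.**

1. **Input:** a prior $\pi$ on instances and a bonus size $\theta\ge0$.
2. Draw $\xi_1,\dots,\xi_K$ independently and uniformly from $[0,\theta]$. Set $J(\boldsymbol\mu)=\arg\max_i\{\overline\mu_i(T)+\xi_i\}$.
3. In each round $t$, draw $\widetilde{\boldsymbol\mu}_t$ from the posterior and pull $I_t=J(\widetilde{\boldsymbol\mu}_t)$. If the history has zero likelihood, draw from $\pi$.

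*Plain TS* is the case $\theta=0$, in which $J=i^*$. Only Theorem 3 uses $\theta>0$.

The bonus deals with near-ties. Let $g(n)=n/(2T)$, and let $f$ equal $g$ except that $f(T)=1$. Playing either arm throughout has regret at most $1/2$. Under the uniform prior on $(f,g)$ and $(g,f)$, plain TS tosses a fair coin in every round. Its regret is at least $\mathbb E[N_{1,T}N_{2,T}]/(2T)=(T-1)/8$.

**Benchmarks.** For a two-armed algorithm $\mathfrak A$ with horizon $T$, let $B_{\mathfrak A}(f,g)$ be its expected number of pulls of $g$ when $f$ and $g$ are presented in uniformly random order.

A $K$-armed algorithm is *pairwise* if there are two-armed algorithms $\mathfrak A_{ij}$, sharing its random seed, with the following property. On every table, its pulls of $i$ and $j$, taken in order, form an initial segment of the run of $\mathfrak A_{ij}$ on rows $i$ and $j$.

Every *index policy* is pairwise. By this we mean a rule that pulls the arm of largest index, where the index of an arm depends only on its own past rewards and on parameters fixed in advance. Examples are fixed-horizon UCB and KL-UCB, MOSS and the Gittins rule, with or without forced exploration.

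## 5 Challenges and New Technical Tools

The analysis of FMT controls the lower tail of an explicit posterior. A general prior on curves has no tractable posterior, and pulling one arm may change the beliefs about all the others. Our tools avoid estimating the posterior at all.

Let $\mathcal F_t$ be generated by the first $t$ actions and rewards, the bonuses, and any independent seeds used in the analysis. A *tournament* $\succ$ selects exactly one of $i\succ j$ and $j\succ i$ for each pair of distinct arms. Given tournaments $\succ_1,\dots,\succ_T$, the number of *upsets* of arm $j$ is
$$U_j=\#\{t:I_t\succ_t j\}.$$

**Lemma 1 (Antisymmetry).** *Draw $\boldsymbol\mu\sim\pi$, run $\mathrm{TS}(\pi,\theta)$, and write $J=J(\boldsymbol\mu)$. Every bounded, antisymmetric, $\mathcal F_{t-1}$-measurable matrix $D_t$ satisfies $\mathbb E[D_t(J,I_t)]=0$. In particular, for any $\mathcal F_{t-1}$-measurable tournaments $\succ_t$,*
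$$\mathbb E[T-N_{J,T}]=2\,\mathbb E[U_J].$$

We are free to choose the tournaments. Attach a two-armed algorithm $\mathfrak A_{ij}$ to each unordered pair of arms. Before round $t$, run it from the start on rows $i$ and $j$ until it requests an entry that has not yet been observed. Set $i\succ_t j$ if that entry lies in row $i$. We call these the *replay tournaments*. They are used only in the analysis.

**Lemma 2 (Replay).** *Fix the table, the seeds, any sequence of $T$ pulls, and an arm $j$. For the replay tournaments:*

- *(a) $U_j\le\sum_{i\ne j}N_i^{ij}$, where $N_i^{ij}$ counts the pulls of $i$ in the full $T$-round run of $\mathfrak A_{ij}$.*
- *(b) If the $\mathfrak A_{ij}$ come from a pairwise algorithm $\mathfrak A$, then $U_j$ is at most the number of rounds in which $\mathfrak A$ does not pull $j$.*

The last tool passes from averages to individual instances.

**Definition 1.** Fix $\theta$, a class $\mathcal M$ of instances, a loss $L\in\{M,R\}$ and a function $b:\mathcal M\to[0,\infty)$. We say that *TS attains $L_{\boldsymbol\mu}\le b(\boldsymbol\mu)$ on $\mathcal M$* if both statements below hold.

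- **Bayesian.** For every prior $\pi$ on $\mathcal M$, we have $\int L_{\boldsymbol\mu}(\mathrm{TS}(\pi,\theta))\,d\pi\le\int b\,d\pi$.
- **Frequentist.** For every $\varepsilon>0$, some finitely supported prior $\pi$ on $\mathcal M$ satisfies $L_{\boldsymbol\mu}(\mathrm{TS}(\pi,\theta))\le b(\boldsymbol\mu)+\varepsilon$ for *all* $\boldsymbol\mu\in\mathcal M$.

**Lemma 3 (Choice of the Prior).** *The Bayesian statement implies the frequentist one. If $\mathcal M$ is finite, a random prior with the same guarantee in expectation can be computed with $O(1+T^2\varepsilon^{-2}\log|\mathcal M|)$ simulations of TS per instance.*

The prior is built from the class and the target bound. One does not need to know an algorithm that meets the bound.

## 6 Regret Analysis

### 6.1 Upper Bounds for Arbitrary Classes

**Theorem 1 (Universality).** *Let $\mathcal M$ be any class of $K$-armed instances.*

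- *(a) For every two-armed algorithm $\mathfrak A$, plain TS attains on $\mathcal M$*
$$M_{\boldsymbol\mu}\le2\sum_{i\ne i^*}B_{\mathfrak A}(\mu_{i^*},\mu_i).$$
- *(b) For every pairwise $K$-armed algorithm $\mathfrak A$, plain TS attains $M_{\boldsymbol\mu}\le2M_{\boldsymbol\mu}(\mathfrak A)$ on $\mathcal M$.*

This answers question (i) for bounds of the form studied by FMT. Take any guarantee $\mathbb E[N_{i,T}]\le b(\mu_{i^*},\mu_i)$ that is valid for two arms. Whatever mechanism achieves it, plain TS matches its sum over the arms within a factor $2$. Forced exploration and windows can therefore be replaced by a choice of prior.

The theorem is also a reduction from $K$ arms to two. By (1), if all gaps $v_{i^*}-v_i$ are at least $\Delta$, the regret of TS is at most $2/\Delta$ times the sum of the $K-1$ two-armed regrets of $\mathfrak A$. Constant curves are allowed, so the theorem covers stationary bandits with correlated priors as well.

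### 6.2 Necessary and Sufficient Conditions

Question (ii) now becomes a question about two arms, and it has an answer without adaptive sampling.

**Definition 2.** A function $b:\mathcal P\to[0,\infty)$ is *testable* if the following holds for all $m,n\ge1$ with $m+n\le T+1$. Some randomized test $\psi_{m,n}\in\{1,2\}$, reading the first $m-1$ rewards of arm 1 and the first $n-1$ rewards of arm 2, satisfies
$$n\,\mathbb P_{(f,g)}(\psi_{m,n}=2)\le b(f,g),\qquad m\,\mathbb P_{(g,f)}(\psi_{m,n}=1)\le b(f,g)\qquad\text{for all }(f,g)\in\mathcal P.$$

**Theorem 2 (Attainable Bounds).** *For every two-armed algorithm $\mathfrak A$, the function $B_{\mathfrak A}$ is testable. Conversely, if $b$ is testable, then for every $K$ plain TS attains on $\mathcal M_K(\mathcal P)$*
$$M_{\boldsymbol\mu}\le2\log_2^2(2T)\sum_{i\ne i^*}b(\mu_{i^*},\mu_i).$$

For question (iii) we must allow near-ties, where mistakes and regret differ. Let $\mathcal C$ be any set of curves, and let each arm be an arbitrary member of $\mathcal C$. Define the *extrapolation error*
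$$e_n(\mathcal C)=\sup_\rho\ \mathbb E\Big|\overline f(T)-\mathbb E\big[\overline f(T)\mid x\big]\Big|.$$
Here $\rho$ ranges over priors on $\mathcal C$, the curve $f$ is drawn from $\rho$, and $x$ consists of its first $n-1$ rewards.

**Theorem 3 (No-Regret Property).** *Let $1\le n\le(T+1)/2$.*

- *(a) Every two-armed algorithm has worst-case regret at least $n\,e_n(\mathcal C)^2/4$ on $\mathcal C^2$.*
- *(b) For every $\theta>0$, TS attains $R_{\boldsymbol\mu}\le T\theta+2K(n-1)+2KTe_n(\mathcal C)/\theta$ on $\mathcal C^K$.*
- *(c) Suppose that some two-armed algorithm has regret at most $R>0$ on $\mathcal C^2$. Then TS with $\theta=2K^{3/5}(R/T)^{1/5}$ attains on $\mathcal C^K$*
$$R_{\boldsymbol\mu}\le6K^{3/5}\,T\,(R/T)^{1/5}.$$

For any sequence of sets $\mathcal C_T$, the following are therefore equivalent:

1. Some algorithm has worst-case regret $o(T)$ with two arms.
2. $e_{n_T}(\mathcal C_T)\to0$ for some $n_T=o(T)$.
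3. For every fixed $K$, TS with a suitable prior and bonus has worst-case regret $o(T)$.

### 6.3 Explicit Regret Upper and Lower Bounds

Let $\delta_\sigma(f,g)=\min_{\sigma\le n\le T}(\overline f(n)-\overline g(n))$ and $\mathcal Q_\sigma=\{(f,g):\delta_\sigma(f,g)>0\}$. This gap compares two arms after equally many pulls.

**Corollary 1.** *On $\mathcal M_K(\mathcal Q_\sigma)$, plain TS attains*
$$M_{\boldsymbol\mu}\le2\sum_{i\ne i^*}\Big(\sigma+1+\frac{32\log T}{\delta_\sigma(\mu_{i^*},\mu_i)^2}\Big).$$

The gap used by FMT is $\overline f(\sigma)-\overline g(T)\le\delta_\sigma(f,g)$, so the corollary contains their explicit bound, summed over arms. It can be much smaller. For $g(n)=3n/(4T)$ and $f=g+1/8$, it gives $O(\log T)$ with $\sigma=1$, whereas $\sigma_{\boldsymbol\mu}(T)>2T/3$.

Real-valued matrices in Lemma 1 give regret bounds without any gap. Let $\mathcal P_\sigma^{\rm c}$ consist of the pairs in $\mathcal P_\sigma$ whose two curves are concave.

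**Theorem 4 (Minimax Regret).** *On $\mathcal M_K(\mathcal P^{\rm c}_\sigma)$, plain TS attains*
$$R_{\boldsymbol\mu}\le(K-1)\big(4\sigma+31\,T^{2/3}(\log T)^{1/3}+2\big).$$
*Every algorithm has worst-case regret at least $\frac1{224}\min\{T,K(\sigma+T^{2/3})\}$ on this class. Without concavity, every algorithm has worst-case regret at least $T/64$, already on $\mathcal M_K(\mathcal P_1)$.*

Thus neither a small index nor concavity alone gives sublinear worst-case regret, but the two together do.

### 6.4 Tightness

**Proposition 1.** *The following hold for Bernoulli rewards, with $T$ even in (b) and (c).*

- *(a) For all $K,\sigma$ with $K\sigma\le T$, there are a class contained in $\mathcal M_K(\mathcal P_\sigma)$ and a two-armed algorithm $\mathfrak A$ such that plain TS, with any prior on the class, has on some instance*
$$M_{\boldsymbol\mu}\ge\big(2-\sqrt{2/\sigma}\big)\sum_{i\ne i^*}B_{\mathfrak A}(\mu_{i^*},\mu_i)>0.$$
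- *(b) There is a three-armed class on which some algorithm makes $O(\log T)$ mistakes, while plain TS with any prior on the class makes at least $(T-\sqrt T)/2$ on some instance.*
- *(c) There is a pair class $\mathcal P$ whose minimax regret is $O(\log T)$ on $\mathcal M_2(\mathcal P)$ and at least $T/12$ on $\mathcal M_3(\mathcal P)$.*

Part (a) shows that the constant $2$ is optimal for every $K$. Part (b), a rising version of the revealing-action example of Russo and Van Roy (2018), shows that the benchmark cannot contain all algorithms. Part (c) shows that *no* algorithm satisfies Theorem 1(a) with regret in place of mistakes.

## 7 Conclusions

With a prior on the curves, TS matches every pairwise bound on suboptimal pulls within the optimal factor $2$. With a random bonus, it is no-regret on every learnable set of curves.

Some questions remain. The frequentist prior depends on the horizon and has no closed form, and our procedure for computing it is efficient only for small finite classes. We do not claim that the exponent $1/5$ in Theorem 3, or the logarithmic factors in Theorems 2 and 4, are optimal.

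## A Proofs and Derivations

### A.1 Proofs of Section 5

**Proof of Lemma 1.** The bonuses and seeds are independent of the instance and the table. Hence, given $\mathcal F_{t-1}$, both $\boldsymbol\mu$ and $\widetilde{\boldsymbol\mu}_t$ are independent draws from the posterior. So $J$ and $I_t$ are conditionally independent with a common law $p$, and
$$\mathbb E[D_t(J,I_t)\mid\mathcal F_{t-1}]=p^\top D_tp=0.$$
For the second claim, take $D_t(i,j)=\mathbf 1\{i\succ_tj\}-\mathbf 1\{j\succ_ti\}$. Then
$$\mathbf 1\{I_t\ne J\}-D_t(J,I_t)=2\cdot\mathbf 1\{I_t\succ_tJ\}.$$
Sum over $t$ and take expectations. ∎

**Proof of Lemma 2.** At most $T-1$ entries have been observed before any round. Each replay therefore requests an unobserved entry within its horizon, so the tournaments are well defined.

Suppose that $I_t=i\succ_tj$. The replay of $\mathfrak A_{ij}$ stops by requesting the first unobserved entry of row $i$, which is the entry revealed in round $t$. Thus the full run of $\mathfrak A_{ij}$ reads this entry, and it does so after reading at most $N_{j,t-1}$ entries of row $j$. Different upsets reveal different entries. This proves (a).

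For (b), assume $U_j\ge1$. Let $t$ be the round of the last upset and set $m=N_{j,t-1}$. Then $U_j+m\le T$.

If $\mathfrak A$ pulls $j$ at most $m$ times, it makes at least $T-m\ge U_j$ other pulls. Otherwise it reads entry $m+1$ of row $j$. By the previous paragraph, $\mathfrak A_{ij}$ reads every upset entry of row $i$ before that entry. Since $\mathfrak A$ follows $\mathfrak A_{ij}$ on these two rows for every $i$, it reads all $U_j$ upset entries. ∎

**Proof of Lemma 3.** Both losses are expectations of quantities in $[0,T]$. We may therefore discard the instances with $b\ge T$. If none remain, any prior works.

*Step 1: a finite subclass.* The law of the table is uniformly continuous in $\boldsymbol\mu\in[0,1]^{KT}$ for the total variation distance. For a fixed sequence of pulls, the regret is $2T$-Lipschitz in $\boldsymbol\mu$ for the sup norm, and the number of mistakes depends only on $i^*$.

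Hence we can split $\mathcal M$ into finitely many cells with three properties. On each cell, $i^*$ is constant, $b$ varies by at most $\varepsilon/3$, and the loss of every fixed algorithm varies by at most $\varepsilon/3$. Let $\mathcal N$ contain one instance from each cell. It suffices to find a prior on $\mathcal N$ that works on $\mathcal N$ with slack $\varepsilon/3$.

*Step 2: a fixed point.* Let $u$ be the uniform law on $\mathcal N$, and let $\eta\in(0,1)$. For a law $\rho$ on $\mathcal N$, put
$$\pi_\rho=(1-\eta)\rho+\eta u,\qquad G_{\boldsymbol\mu}(\rho)=L_{\boldsymbol\mu}(\mathrm{TS}(\pi_\rho,\theta))-b(\boldsymbol\mu)\ge-T.$$
Each $G_{\boldsymbol\mu}$ is continuous. Indeed, given the table and the bonuses, the probability of any sequence of pulls is a product of ratios of linear functions of $\pi_\rho$. The denominators are positive almost surely under $\boldsymbol\mu$, because $\pi_\rho(\boldsymbol\mu)>0$. Dominated convergence then gives continuity.

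The correspondence $\rho\mapsto\arg\max_{\rho'}\langle\rho',G(\rho)\rangle$ has nonempty convex values and a closed graph. By Lemma 5 it has a fixed point $\rho$, which satisfies $\langle\rho,G(\rho)\rangle=\max_{\boldsymbol\mu}G_{\boldsymbol\mu}(\rho)$. The Bayesian statement for $\pi_\rho$ gives
$$0\ge\langle\pi_\rho,G(\rho)\rangle\ge(1-\eta)\max_{\boldsymbol\mu}G_{\boldsymbol\mu}(\rho)-\eta T.$$
Choosing $\eta$ with $\eta T/(1-\eta)\le\varepsilon/3$ proves the frequentist statement.

*Step 3: computation.* For finite $\mathcal M$, run the exponential weights of Lemma 6 over the instances for $S$ steps. Let $\pi_s$ be the weights at step $s$. The gain $\widehat G_s(\boldsymbol\mu)\in[-T,T]$ is the loss in one simulation of $\mathrm{TS}(\pi_s,\theta)$ on $\boldsymbol\mu$, minus $b(\boldsymbol\mu)$.

The Bayesian statement gives $\mathbb E\langle\pi_s,\widehat G_s\rangle\le0$. Hence, for every $\boldsymbol\mu$,
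$$\frac1S\sum_{s=1}^S\mathbb E\,\widehat G_s(\boldsymbol\mu)\le T\sqrt{2\log|\mathcal M|/S}.$$
Take $S\ge2T^2\varepsilon^{-2}\log|\mathcal M|$ and return $\pi_s$ for a uniformly random $s$. ∎

### A.2 Proofs of Section 6

By Lemma 3, each upper bound only needs a proof of its Bayesian statement. We fix a prior $\pi$ on the class in question.

**Proof of Theorem 1.** For (a), let $\mathfrak A_{ij}$ be a copy of $\mathfrak A$ that receives rows $i$ and $j$ in a random order, determined by its seed. Then
$$\mathbb E[N_i^{ii^*}\mid\boldsymbol\mu]=B_{\mathfrak A}(\mu_{i^*},\mu_i).$$
Lemmas 1 and 2(a) give
$$\int M_{\boldsymbol\mu}(\mathrm{TS}(\pi,0))\,d\pi=2\,\mathbb E[U_{i^*}]\le2\int\sum_{i\ne i^*}B_{\mathfrak A}(\mu_{i^*},\mu_i)\,d\pi.$$
For (b), use the algorithms $\mathfrak A_{ij}$ associated with $\mathfrak A$ and apply Lemma 2(b) instead. ∎

**Proof of Theorem 2.** Relabel the two arms at random, so that $\mathfrak A$ makes $B_{\mathfrak A}(f,g)$ expected mistakes in both orders. Run it until it requests the $m$-th pull of arm 1 or the $n$-th pull of arm 2, and output that arm. This takes at most $m+n-1\le T$ rounds and reads only the permitted rewards.

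An error on $(f,g)$ implies at least $n$ mistakes, and an error on $(g,f)$ implies at least $m$. Markov's inequality shows that $B_{\mathfrak A}$ is testable.

Conversely, let $b$ be testable. Draw one seed in advance for each test and each pair of arms. For $i<j$, let $m$ and $n$ be the largest powers of two with $m\le N_{i,t-1}+1$ and $n\le N_{j,t-1}+1$. Then $m+n\le T+1$. Let the winner in $\succ_t$ be the arm named by $\psi_{m,n}$ on rows $i,j$.

An arm is pulled at most $k$ times while its power of two equals $k$. So a fixed test between $i$ and $i^*$ causes at most $k$ upsets, where $k$ is the power associated with $i$, and it causes none unless it errs. By Definition 2, its expected contribution is at most $b(\mu_{i^*},\mu_i)$. There are at most $\log_2^2(2T)$ tests for each pair. Lemma 1 concludes the proof. ∎

**Proof of Theorem 3.** Write $v_f=\overline f(T)$.

*(a)* Suppose that an algorithm has regret at most $R$ on $\mathcal C^2$. Let $\psi$ be the first arm whose $n$-th pull it requests. This depends only on its seed and on the first $n-1$ rewards $x,y$ of the two arms. By (1), for all $f,g\in\mathcal C$,
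$$\mathbb E_{(f,g)}\big[(v_f-v_g)^+\mathbf 1\{\psi=2\}+(v_g-v_f)^+\mathbf 1\{\psi=1\}\big]\le R/n.\tag{2}$$

Fix a prior $\rho$ on $\mathcal C$. Draw $f\sim\rho$, then its rewards $x$, then an independent posterior sample $f'$ given $x$. Let $(g,y,g')$ be an independent copy of $(f,x,f')$. The tuples $(f,x,g,y)$ and $(f',x,g',y)$ have the same law. We average (2) and use the second tuple in its second term:
$$\begin{aligned}R/n&\ge\mathbb E\big[(v_f-v_g)^+\mathbf 1\{\psi=2\}+(v_{g'}-v_{f'})^+\mathbf 1\{\psi=1\}\big]\\&\ge\mathbb E\min\{(v_f-v_g)^+,(v_{g'}-v_{f'})^+\}.\end{aligned}$$
The minimum is at least the length of $[v_{f'},v_f)\cap[v_g,v_{g'})$.

Put $q(z)=\mathbb P(v_{f'}\le z<v_f)$. The two intervals are independent and $(g,g')$ is exchangeable, so the expected length of their intersection is $\int_0^1q^2$. By Cauchy–Schwarz,
$$R/n\ge\Big(\int_0^1q\Big)^2=\tfrac14\big(\mathbb E|v_f-v_{f'}|\big)^2.$$
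Jensen's inequality gives $\mathbb E|v_f-\mathbb E[v_f\mid x]|\le\mathbb E|v_f-v_{f'}|$. Taking the supremum over $\rho$ proves (a).

*(b)* Let $\widehat v_i=\mathbb E[v_i\mid X_{i,1},\dots,X_{i,n-1}]$ under $\pi$. This involves only the marginal prior of arm $i$, so $\mathbb E|\widehat v_i-v_i|\le e_n(\mathcal C)$. Set $\widehat J=\arg\max_i(\widehat v_i+\xi_i)$.

Replace the $v_i$ by the $\widehat v_i$ one at a time. The $i$-th replacement changes the maximizer only if the largest of the other scores lies between $v_i+\xi_i$ and $\widehat v_i+\xi_i$. Given the instance, the table and the other bonuses, this has probability at most $|\widehat v_i-v_i|/\theta$. Hence
$$\mathbb P(\widehat J\ne J)\le Ke_n(\mathcal C)/\theta.$$

Consider the index policy that gives arm $i$ the index $+\infty$ until it has $n-1$ pulls, and $\widehat v_i+\xi_i$ afterwards. When $\widehat J=J$, it pulls arms other than $J$ at most $K(n-1)$ times. Lemmas 1 and 2(b) give, for TS,
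$$\mathbb E[T-N_{J,T}]\le2K(n-1)+2KTe_n(\mathcal C)/\theta.$$
Finally, $v_{i^*}-v_J\le\theta$, and arm $J$ alone earns at least $Tv_J-(T-N_{J,T})$. So the Bayesian regret is at most $T\theta+\mathbb E[T-N_{J,T}]$.

*(c)* Let $A=K^{3/5}T^{4/5}R^{1/5}$, so that $\theta=2A/T$. We may assume $6A<T$. Then $n=\lceil A/K\rceil\le(T+1)/2$, and (a) gives
$$Ke_n(\mathcal C)\le2K\sqrt{KR/A}=2(A/T)^2.$$
Each of the three terms in (b) is therefore at most $2A$. ∎

**Proof of Corollary 1.** Let $x_n$ be as in Lemma 4. Consider the algorithm that alternates between two arms. Once both have $n\ge\sigma$ pulls and one sample mean exceeds the other by more than $x_n$, it commits to that arm.

Write $\delta=\delta_\sigma(f,g)$. On the event of Lemma 4, it never commits to $g$, and it commits to $f$ as soon as $n\ge\sigma$ and $2x_n<\delta$. It then pulls $g$ at most $\sigma+32\log T/\delta^2$ times. The complementary event contributes at most $1$. Apply Theorem 1(a). ∎

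**Proof of Theorem 4.**

*Step 1: a consequence of concavity.* We claim that, for $(f,g)\in\mathcal P^{\rm c}_\sigma$ and $2\sigma\le m\le T$,
$$f(T)-\overline g(m)\le\frac{4T}m\big(\overline f(m)-\overline g(m)\big).\tag{3}$$
A concave curve is a constant plus a non-negative combination of the ramps $r_k(n)=\min\{n-1,k\}$. Direct summation gives
$$\overline r_k(n+1)-\overline r_k(n)=\tfrac12\min\Big\{1,\frac{k(k+1)}{n(n+1)}\Big\},$$
which is non-increasing in $n$. Thus $\overline f$ is concave.

Let $s=(\overline f(m)-\overline f(\sigma))/(m-\sigma)\ge0$. Concavity of $\overline f$ gives
$$\overline f(T)-\overline f(\sigma)\le Ts,\qquad f(T)-\overline f(T)=(T-1)\big(\overline f(T)-\overline f(T-1)\big)\le Ts.$$
Hence $f(T)-\overline f(\sigma)\le\frac{4T}m(\overline f(m)-\overline f(\sigma))$. Since $\overline f(\sigma)-\overline g(m)>0$ and $4T/m\ge1$, inequality (3) follows.

*Step 2: upper bound.* Let $\widehat\mu_i(m)$ be the mean of the first $m$ entries of row $i$. With $x_m$ as in Lemma 4, put
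$$\epsilon_m=\frac{4Tx_m}m=\Big(\frac{m_0}m\Big)^{3/2},\qquad m_0=(128\,T^2\log T)^{1/3}.$$
In round $t$, for arms $i,j$, let $m=\min\{N_{i,t-1},N_{j,t-1}\}$ and $a=\operatorname{sign}(N_{j,t-1}-N_{i,t-1})$. Define
$$D_t(i,j)=\begin{cases}a&\text{if }m<2\sigma,\\[2pt]\operatorname{clip}_{[-1,1]}\Big(\frac{4T}m\big(\widehat\mu_i(m)-\widehat\mu_j(m)\big)+a\,\epsilon_m\Big)&\text{otherwise.}\end{cases}$$
This matrix is antisymmetric and $\mathcal F_{t-1}$-measurable. Let
$$c_t=\big(\mu_{i^*}(T)-\mu_{I_t}(N_{I_t,t})\big)\mathbf 1\{I_t\ne i^*\}\in[-1,1].$$
By (1) and Lemma 1, the Bayesian regret is at most $\mathbb E\sum_t(c_t-D_t(i^*,I_t))$. Rounds with $I_t=i^*$ contribute zero.

Condition on $\boldsymbol\mu$ and fix $i\ne i^*$. Assume the event of Lemma 4 for the rows $(i^*,i)$, and consider a round with $I_t=i$. Since $\mu_i(N_{i,t})\ge\overline\mu_i(m)$, inequality (3) gives, whenever $m\ge2\sigma$,
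$$\frac{4T}m\big(\widehat\mu_{i^*}(m)-\widehat\mu_i(m)\big)\ge c_t-\epsilon_m.$$
There are two cases.

- If $N_{i^*,t-1}<N_{i,t-1}$, then $a=1$ and $D_t(i^*,i)\ge c_t$. The round contributes at most zero.
- Otherwise $m=N_{i,t-1}$, so each value of $m$ occurs at most once. The round contributes at most $2$ if $m<2\sigma$, and at most $2\min\{1,\epsilon_m\}$ if $m\ge2\sigma$.

Arm $i$ therefore contributes at most
$$4\sigma+2\int_0^\infty\min\{1,(m_0/z)^{3/2}\}\,dz=4\sigma+6m_0.$$
Failure of the event adds at most $2T\cdot T^{-1}=2$ in expectation. Since $6\cdot128^{1/3}<31$, the upper bound follows.

*Step 3: a general lower bound.* We adapt the stopping-time argument of FMT. Let $(f,g)$ be a pair in the class with $\overline f(T)-\overline g(T)\ge1/4$. Let $1\le n\le T/K$, and suppose that the laws of the first $n-1$ rewards of $f$ and $g$ are within total variation distance $1/4$. We claim that every algorithm has worst-case regret at least $Kn/32$.

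Let $W_i$ count the pulls of other arms before the $n$-th pull of $i$, or all such pulls if $i$ never reaches $n$. Put $Z_i=\min\{1,W_i/((K-1)n)\}$. The $k$-th arm to reach $n$ pulls has $Z_i\ge(k-1)/(K-1)$, and an arm that never does has $Z_i=1$. Thus $\sum_iZ_i\ge K/2$.

When all arms follow $g$, some $i$ therefore has $\mathbb EZ_i\ge1/2$. The variable $Z_i$ depends on row $i$ only through its first $n-1$ entries. If arm $i$ follows $f$ instead, we still have $\mathbb EZ_i\ge1/4$. That instance lies in the class and has $M_{\boldsymbol\mu}\ge(K-1)n/4$. The claim follows from (1).

*Step 4: the hard pairs.* First take $g\equiv1/4$ and $f(l)=1/4+l/(2T)$. This pair lies in $\mathcal P_1^{\rm c}\subseteq\mathcal P_\sigma^{\rm c}$. In both reward models, the divergence of the $l$-th rewards is at most $\frac{16}3(f(l)-g(l))^2$. For $n\le\lceil T^{2/3}/3\rceil$, the total over $l<n$ is at most $4/81$. By Pinsker's inequality, Step 3 applies.

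Next, if $k=\lfloor\sigma/4\rfloor\ge1$, take
$$f(l)=\frac{\min\{l,4k\}}{4k},\qquad g(l)=\frac{\min\{l,k\}}{4k}.$$
Then $\overline f(\sigma)>1/2$ and $g\le1/4$, and the curves agree for $l\le k$. So Step 3 applies for $n\le k+1$.

Using the better of the two pairs, we may take
$$n\ge\min\big\{\max\{\sigma/4,\,T^{2/3}/3\},\ \lfloor T/K\rfloor\big\}\ge\tfrac17\min\{\sigma+T^{2/3},\,T/K\}.$$
This gives the constant $1/224$.

Without concavity, take $g\equiv1/4$, and let $f(l)=1/4+\eta$ for $l\le T/2$ and $f(l)=3/4$ afterwards. This pair lies in $\mathcal P_1$. For small $\eta>0$, Step 3 applies with $n=\lfloor T/K\rfloor\ge T/(2K)$ and gives $T/64$. ∎

**Proof of Proposition 1.**

*(a)* Let $f(n)=\mathbf 1\{n\ge\sigma\}$ and $g\equiv0$, so that the rewards are deterministic. Consider the $K$ instances with exactly one arm equal to $f$. The two-armed algorithm that tries one arm $\sigma$ times, and switches if it has seen no reward, has $B_{\mathfrak A}(f,g)=\sigma/2$.

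Run TS on the instance of least prior weight, and let $j$ be its best arm. If that weight is zero, TS never pulls $j$ and makes $T\ge K\sigma$ mistakes. Otherwise, every other arm is pulled at most $\sigma$ times, so $j$ reaches $\sigma$ pulls within the horizon.

Fix $i\ne j$. Until $i$ or $j$ reaches $\sigma$ pulls, their posterior odds equal their prior odds. Each pull falling on $\{i,j\}$ thus goes to $i$ with a fixed probability of at least $1/2$. Hence $N_{i,T}$ stochastically dominates $\min\{\sigma,Z\}$, where $Z$ counts the tails before the $\sigma$-th head of a fair coin. Since $Z$ has mean $\sigma$ and variance $2\sigma$,
$$\mathbb E\min\{\sigma,Z\}=\sigma-\tfrac12\mathbb E|Z-\sigma|\ge\sigma-\sqrt{\sigma/2}=\big(2-\sqrt{2/\sigma}\big)B_{\mathfrak A}(f,g).$$
Sum over $i\ne j$.

*(b)* Take the two-armed class of (a) with $\sigma=T/2$. Add a third arm with constant mean $0$ if arm 1 is best, and $1/4$ if arm 2 is best. Pulling it $\lceil4\log T\rceil$ times identifies the best arm with error probability at most $1/T$. TS never pulls the third arm, so the bound from (a) applies to it.

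*(c)* Label the arms $a\in\{0,1,2\}$, with indices modulo $3$. Arm $a$ has mean $a/8$ for its first $T/2$ pulls. In instance $k$, its later mean is:

- $1-a/8$ if $a=k$;
- $1-a/8-1/T$ if $a=k-1$;
- $a/8$ if $a=k+1$.

Arm $k$ is best, with value $1/2$, and arm $k-1$ has value $1/2-1/(2T)$. Let $\mathcal P$ consist of the six resulting pairs of a best arm and another arm.

With two arms, $O(\log T)$ pulls identify the two initial means with probability at least $1-1/T$. The corresponding labels have the form $\{a,a+1\}$, and we commit to $a$. This is arm $k$ or arm $k-1$, so the regret is $O(\log T)$.

With three arms, at most one arm is pulled more than $T/2$ times. Its identity, including the outcome that there is none, has the same law in the three instances. So for some $a$, with probability at least $1/3$, no arm other than $a$ exceeds $T/2$ pulls. In instance $k=a-1$, every mean collected on this event is at most $1/4$. The regret is therefore at least $T/12$. ∎

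## B Auxiliary Lemmas

**Lemma 4 (Concentration).** *Let $\widehat f(n)$ and $\widehat g(n)$ be the sample means of the first $n$ entries of two rows with curves $f$ and $g$. Set $x_n=\sqrt{8\log T/n}$. With probability at least $1-1/T$,*
$$\widehat f(n)-\widehat g(n)\ge\overline f(n)-\overline g(n)-x_n\qquad\text{for all }n\in[T].$$

*Proof.* The centered difference is subgaussian with variance proxy $2/n$. Each inequality fails with probability at most $e^{-nx_n^2/4}=T^{-2}$. Take a union bound. ∎

**Lemma 5 (Kakutani, 1941).** *A correspondence from a nonempty compact convex subset of $\mathbb R^d$ to itself, with nonempty convex values and a closed graph, has a fixed point.*

**Lemma 6 (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).** *For gain vectors $G_1,\dots,G_S\in[-T,T]^d$, exponential weights with a suitable learning rate produce laws $\pi_s$ on $[d]$, each depending only on earlier gains, such that*
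$$\max_k\sum_sG_s(k)\le\sum_s\langle\pi_s,G_s\rangle+T\sqrt{2S\log d}.$$
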